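\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\mF}{\mathbb{F}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Entropy gains of weighted sums in finite fields\\ and the block length of polar codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much entropy must a weighted sum of i.i.d.\ random variables in $\mF_q$ gain over a single summand? For all nonzero weights that generate the field, we determine the answer at every scale of entropy, up to factors depending only on the number of weights. The proof uses the polar martingale. We then determine, for every polarizing linear kernel of a fixed size, the order of the logarithm of the block length that polar codes need under successive cancellation decoding, on the worst channel, when the gap to symmetric capacity (in $q$-ary units) and the error probability are small and fixed. Over a prime field $\mF_p$, this block length is $p^{\Theta(\log p)}$ for Ar{\i}kan's kernel and $p^{\Theta(1)}$ for the best $2\times2$ kernels. Among $\ell\times\ell$ kernels, the least order of its logarithm is $(\log p)^{4/(\ell^2-\ell+2)}$, and explicit kernels attain it.
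\end{abstract}

\section{Introduction}

Let $X,Y$ be i.i.d.\ random variables in a finite field $\mF_q$, let $\lambda\neq0$, and let $H$ denote Shannon entropy. (All logarithms are to base 2.) The gain
$$
H(X+\lambda Y)-H(X)
$$
is nonnegative, and is the entropy counterpart of $\log(|A+\lambda A|/|A|)$ for a set $A$. It is also the step size, or spread, of the martingale that underlies Ar{\i}kan's polar codes \cite{Ari09} when their kernel is replaced by a weighted one, $G_\lambda=\bigl[\begin{smallmatrix}1&0\\ \lambda&1\end{smallmatrix}\bigr]$, up to the sign of $\lambda$.

Abbe, Li and Madiman \cite{ALM17} asked which coefficient makes the gain largest. They proposed to use that coefficient in the kernel, on the principle that a martingale with larger steps should polarize sooner. They found it over $\mF_3$ and for certain distributions of small support, and tested the resulting codes by simulation. Their proposal raises two general questions. How large a gain does a given coefficient guarantee? And by how much does it shorten the code? We answer both, in the worst case over distributions and channels.

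The answers depend on one arithmetic quantity. Let $\kappa(\lambda)$ be the least $k$ such that $\lambda$ is a root of a nonzero integer polynomial of degree less than $k$ whose coefficients are less than $2^k$ in absolute value. Suppose that $\lambda$ generates $\mF_q$, which is automatic for prime $q$. We prove that
\begin{align}\label{eq:intro1}
H(X+\lambda Y)-H(X)\geq c\min\{m,\sqrt m,\kappa(\lambda)\},\qquad m=\min\{H(X),\log q-H(X)\},
\end{align}
where $c>0$ is absolute. For each such $\lambda$, this is sharp up to the constant at every scale of $m$.

Next, let $N$ be the least block length at which polar codes with kernel $G_\lambda$ come within $\e\log q$ bits of the symmetric capacity of every $q$-ary channel, with error probability at most $\e$ under successive cancellation decoding. For all $\e$ below an absolute constant, we prove that
\begin{align}\label{eq:intro2}
c\left(\frac{\log q}{\kappa(\lambda)}\right)^2\leq\log N\leq C\left(\frac{\log q}{\kappa(\lambda)}\right)^2\log\frac1\e .
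\end{align}
We have $\kappa(1)=2$, whereas over a prime field $\mF_p$ most coefficients have $\kappa$ of order $\sqrt{\log p}$, the largest order possible. At fixed $\e$, changing one entry of the kernel therefore reduces the block length from quasi-polynomial to polynomial in $p$. Both \eqref{eq:intro1} and \eqref{eq:intro2} are special cases: Theorem~\ref{thm:gain} allows any number of weights and side information, and Theorem~\ref{thm:length} allows polarizing kernels of any fixed size.

For unweighted sums, Tao \cite{Tao10} found the asymptotically sharp gain in torsion-free groups, and Gavalakis, Goh and Kontoyiannis \cite{GGK26} gave a version for prime fields. Green, Manners and Tao \cite{GMT} characterized very small gains, and we use their theorem when $m$ is bounded. For sets, Conlon and Lim \cite{CL23} proved that $|A+\lambda A|\geq 2^{c\sqrt{\log|A|}}|A|$ for real transcendental $\lambda$, matching a construction of Konyagin and {\L}aba \cite{KL06}. In \cite{CL24} they considered sets of fixed density $\alpha$ in $\mF_p$, with $p\to\infty$ and then $\lambda\to\infty$, and bounded the logarithm of the least expansion between the orders $\log^{1/7}(1/\alpha)$ and $\log^{1/2}(1/\alpha)$. Coding requires a different regime, in which $\lambda$ is an arbitrary field element and the entropy is a fixed fraction of $\log q$.

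On the coding side, Mori and Tanaka \cite{MT14} determined which kernels over $\mF_q$ polarize. Guruswami and Velingker \cite{GV15} proved $N\leq(1/\e)^{c(p)}$ for Ar{\i}kan's kernel over $\mF_p$, using an entropy inequality with constant $p^{-O(1)}$; see also \cite{GB18}. Polynomial dependence on $1/\e$ for all polarizing kernels over prime fields was established in \cite{BGNRS22}. These results do not identify how the exponent depends on the field and on the entries of the kernel. Letting the kernel size grow, as in \cite{PU19}, is another way to speed up polarization, which we do not pursue.

Our proof derives the entropy inequality from polarization. Along the polar process, the entropy of every iterated weighted sum is a supermartingale. A bound on the quadratic variation of these supermartingales shows that, if the initial gain is small, some synthetic source has slowly growing iterated sums. Fourier analysis shows that iterated sums must grow at a rate set by the arithmetic of the weights. The use of sums and their fibres comes from the proof of Marton's conjecture by Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. Raghavan \cite{Rag25} used it to find variables with slowly growing unweighted sums, and obtained a Freiman--Ruzsa theorem within an iterated logarithm of the conjectured one. Here the new variable need not stay close to the old one, and no such factor is lost.

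Section~\ref{sec:gain} proves the entropy inequality and its sharpness. Section~\ref{sec:polar} proves the bounds on the block length and identifies the best kernels.

\section{Entropy gains of weighted sums}\label{sec:gain}

Throughout this section, $r\geq1$ and $\lambda_1,\ldots,\lambda_r$ are nonzero elements that generate the field $\mF_q$. Repetitions are allowed. The letters $c,C$ denote positive constants that depend only on $r$ and may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$.

A \emph{source} is a pair $W=(X,S)$, where $X$ takes values in $\mF_q$ and the side information $S$ takes finitely many values. We put
$$
H(W)=H(X|S),\qquad I(W)=\log q-H(W),\qquad m(W)=\min\{H(W),I(W)\},
$$
and write $P_e(W)$ for the least probability of error in guessing $X$ from $S$. Taking independent copies $(X_j,S_j)$ of $W$, define
$$
TW=\bigl(X_0+\lambda_1X_1+\cdots+\lambda_rX_r,\ (S_0,\ldots,S_r)\bigr),\qquad \Delta(W)=H(TW)-H(W).
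$$
Removing an independent summand cannot increase entropy, and entropy is subadditive. Hence $0\leq\Delta(W)\leq r\,m(W)$.

\subsection{Digit sets and basic examples}\label{sec:digits}

Write $E_k=\{0,\ldots,k-1\}^r$ and $\lambda^e=\lambda_1^{e_1}\cdots\lambda_r^{e_r}$. For $k\geq1$, let
$$
B_k=\Bigl\{\sum_{e\in E_k}a_e\lambda^e:\ a_e\in\mZ,\ 0\leq a_e<2^k\Bigr\}\subset\mF_q,\qquad \beta(k)=\log|B_k|\leq k^{r+1}.
$$
For $u\geq0$, define
$$
K(u)=\min\bigl\{k\geq1:\ |B_k|\geq\min(2^u,q)\bigr\},\qquad D=K(\log q).
$$
Thus $D$ is the least $k$ with $B_k=\mF_q$. When $r=1$, it is the least $k$ such that every field element is a subset sum of the terms $2^i\lambda^j$ with $0\leq i,j<k$.

\begin{lemma}\label{lem:growth}
The following hold.
\begin{enumerate}
\item[(a)] $\beta(jk)\leq j^{r+1}\beta(k)$ for $j,k\geq1$, and $K(u)\leq1+2D(u/\log q)^{1/(r+1)}$ for $0<u\leq\log q$.
\item[(b)] $K(v)\leq C(v/u)K(u)$ for $1\leq u\leq v$.
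\end{enumerate}
In particular, $(\log q)^{1/(r+1)}\leq D\leq C\log q$.
\end{lemma}

\begin{proof}
First, a nonempty set $Q\subset\mF_q$ that is closed under $x\mapsto x+1$ and under every $x\mapsto\lambda_ix$ is the whole field. Indeed, these maps permute $Q$, so $Q+\lambda^e=\lambda^e(Q+1)=Q$, and the monomials $\lambda^e$ generate the additive group. Since $B_{k+1}$ contains $B_k$, $B_k+1$ and $\lambda_iB_k$, the sets $B_k$ increase strictly until they fill $\mF_q$. So $D$ is finite. Also $|B_k|\geq q/2$ implies $B_{k+2}\supset B_{k+1}+B_{k+1}=\mF_q$.

(a) The set $B_{jk}$ consists of the subset sums of the terms $2^{e_0}\lambda^e$, where $(e_0,e)$ ranges over a cube of side $jk$. Cutting this cube into cubes of side $k$ writes $B_{jk}$ as a sum of $j^{r+1}$ dilates of $B_k$. This gives the first claim. For the second, take $j=\lfloor(\log q/u)^{1/(r+1)}\rfloor$ and $k=\lceil D/j\rceil$. Then $\beta(k)\geq j^{-r-1}\log q\geq u$.

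(b) We use the ratio set argument of sum-product theory \cite{GK07}. Let $B=B_k$ and
$$
Q=\{x/y:\ x,y\in B-B,\ y\neq0\}.
$$
If $Q\neq\mF_q$, there is an element $\zeta\notin Q$ that lies in $Q+1$ or in some $\lambda_iQ$, and then $|B+\zeta B|=|B|^2$. Suppose instead that $Q=\mF_q$. On average over $\zeta\in\mF_q$, the equation $b_1+\zeta b_2=b_3+\zeta b_4$ has at most $|B|^2+|B|^4/q$ solutions in $B$. By Cauchy--Schwarz, some $\zeta\in Q$ satisfies $|B+\zeta B|\geq\frac12\min(|B|^2,q)$.

In both cases $\zeta=x/y$, where $y\in B-B$ and $x$ lies in $(B-B)+(B-B)$ or in some $\lambda_i(B-B)$. Each element of $yB+xB$ has the form $\sum_{e\in E_{2k}}a_e\lambda^e$ with $|a_e|<3k^r4^k$. Hence $yB+xB$ lies in a translate of $B_{k'}$, where $k'=2k+\lceil r\log k\rceil+3$, and
\begin{align}\label{eq:square}
|B_{k'}|\geq\tfrac12\min(|B_k|^2,q).
\end{align}
Start with $k_0=K(u)+1$ and set $k_{i+1}=k_i'$. Since $k_i\geq2^i$, the product $\prod_i k_{i+1}/(2k_i)$ is bounded, so $k_i\leq C2^ik_0$. We may assume $B_{k_0}\neq\mF_q$. Then $|B_{k_0}|\geq\max(2^u,3)$, whence $\beta(k_0)-1\geq u/3$. By \eqref{eq:square}, each step either doubles $\beta-1$ or reaches size $q/2$. So $K(v)\leq k_i+2$ as soon as $2^i\geq3v/u$.

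The last assertion follows from $\beta(k)\leq k^{r+1}$ and $K(1)=1$.
\end{proof}

For one weight, the function $K$ is determined by $\kappa$.

\begin{lemma}\label{lem:kappa}
Let $r=1$ and $\kappa=\kappa(\lambda_1)$. Then $2\leq\kappa\leq1+\sqrt{\log q}$, and for $0<u\leq\log q$,
$$
u/K(u)\asymp\min\{u,\sqrt u,\kappa\}.
$$
In particular, $D\asymp(\log q)/\kappa$.
\end{lemma}

\begin{proof}
We have $\beta(k)=k^2$ exactly when $k<\kappa$, which gives the bounds on $\kappa$. If $u\leq1$, then $K(u)=1$. If $1\leq u\leq(\kappa-1)^2$, then $K(u)=\lceil\sqrt u\rceil$. For larger $u$, Lemma~\ref{lem:growth}(b) gives $K(u)\leq Cu/(\kappa-1)$. It remains to show that $\beta(k)\leq4k\kappa$, which is clear for $k\leq\kappa$.

Let $k>\kappa$, and let $f$ be a polynomial as in the definition of $\kappa$. For each $b\in B_k$, fix an integer polynomial $g_b$ of degree less than $k$, with coefficients in $[0,2^k)$ and $g_b(\lambda_1)=b$. Let $v$ range over the integer polynomials of degree less than $k-\kappa$ with coefficients in $[0,2^k)$. The polynomials $g_b+fv$ are distinct, since evaluation at $\lambda_1$ recovers $b$. They have degree less than $k$, and coefficients less than $2^k(1+4^\kappa)$ in absolute value. Therefore $|B_k|2^{k(k-\kappa)}\leq2^{k(k+2\kappa+2)}$, as required.
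\end{proof}

Here are some examples, in which $p$ is an odd prime.
\begin{enumerate}
\item We have $\kappa(1)=2$. In characteristic 2, every $\lambda$ has $\kappa(\lambda)=2$, because the constant polynomial 2 vanishes.

\item In $\mF_p$, an integer $2\leq\lambda\leq2^{\sqrt{\log p}}$ has $\kappa(\lambda)=\lfloor\log\lambda\rfloor+1$. The upper bound comes from the polynomial $t-\lambda$, and the lower bound from the uniqueness of expansions in base $\lambda$.

\item If $2^k\leq p$, counting roots shows that at most $k2^{k(k+1)}\leq2^{3k^2}$ elements of $\mF_p$ have $\kappa\leq k$. So all but at most $\sqrt p$ elements have $\kappa\geq\sqrt{(\log p)/6}$.

\item In $\mF_p$, put $k=\lceil(\log p)^{1/(r+1)}\rceil$ and $\lambda_i=2^{k^i}$. Binary expansion shows that $B_k=\mF_p$. So $D=k$, the least value possible for $r$ weights.

\item In $\mF_{2^n}$, the set $B_k$ is spanned over $\mF_2$ by $k^r$ monomials, so $D\geq k:=\lceil n^{1/r}\rceil$. Equality holds for $\lambda_i=\omega^{k^{i-1}}$, where $\omega$ is a primitive element.
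\end{enumerate}

\subsection{Iterated sums along the polar martingale}\label{sec:mart}

Let $M$ be an invertible $\ell\times\ell$ matrix over $\mF_q$. Take $\ell$ independent copies of a source $W$, and put $(U_1,\ldots,U_\ell)^{\top}=M(X_1,\ldots,X_\ell)^{\top}$. With the notation $U^{i}=(U_1,\ldots,U_i)$, the \emph{children} of $W$ are the sources
$$
W^{[i]}=\bigl(U_i,\ (U^{i-1},S^\ell)\bigr),\qquad 1\leq i\leq\ell.
$$
The \emph{polar process} starts at $W_0=W$, and $W_{n+1}$ is a uniformly chosen child of $W_n$. By the chain rule, $H(W_n)$ is a martingale. The next lemma is a form of the fibring inequalities of \cite{GMT,GGMT1,GGMT2}.

\begin{lemma}\label{lem:super}
For every $M$ and every $k\geq0$, the process $H(T^kW_n)$ is a supermartingale. Consequently, $\Delta(W_n)$ is a nonnegative supermartingale.
\end{lemma}

\begin{proof}
The operator $T^k$ forms a weighted sum of independent copies, with some list of coefficients $(a_j)$. Take an array $(X_{ij},S_{ij})$ of independent copies of $W$, with $1\leq i\leq\ell$, and let $\mathbf S$ denote all the side information. Apply $M$ to each column to obtain $(U_{ij})$. Put $Y_i=\sum_ja_jX_{ij}$ and $Z_i=\sum_ja_jU_{ij}$, so that $Z=MY$. Then
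$$
H\bigl(T^k(W^{[i]})\bigr)=H\bigl(Z_i\mid (U_{i'j})_{i'<i,\,j},\mathbf S\bigr)\leq H(Z_i\mid Z^{i-1},\mathbf S).
$$
The right-hand sides add up to $H(Z|\mathbf S)=H(Y|\mathbf S)=\ell H(T^kW)$.
\end{proof}

The source $T^kW$ has $(r+1)^k$ summands, and its entropy can exceed $H(W)$ by far more than $k\Delta(W)$. Our main tool says that a bound linear in $k$ holds once $W$ is replaced by a suitable descendant.

\begin{prop}\label{prop:linear}
For every source $W$ and every $k\geq1$, there is a source $V$ with $\Delta(V)\leq2\Delta(W)$ and
$$
H(W)-10k\Delta(W)\leq H(V)\leq H(T^kV)\leq H(W)+20k\Delta(W).
$$
\end{prop}

\begin{proof}
Take $\ell=r+1$, and let $M$ be the identity matrix with its first row replaced by $(1,\lambda_1,\ldots,\lambda_r)$. For any source $V$, we have $V^{[1]}=TV$ and $H(V^{[i]})\leq H(V)$ for $i\geq2$. The increments $d_i=H(V^{[i]})-H(V)$ sum to zero, so
\begin{align}\label{eq:incr}
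|d_i|\leq\Delta(V),\qquad\sum_id_i^2\leq2\Delta(V)^2.
\end{align}
Write $h=H(W)$, $\delta=\Delta(W)$ and $w=10k\delta$. If $\delta=0$, then Lemma~\ref{lem:super} gives $\Delta(T^jW)=0$ for all $j$, and we take $V=W$. So let $\delta>0$, and suppose that no suitable $V$ exists. Let $\tau$ be the first time $n$ at which
$$
|H(W_n)-h|>w\qquad\text{or}\qquad\Delta(W_n)>2\delta.
$$
For $n<\tau$ we then have $H(W_n)\leq h+w$ and $H(T^kW_n)>h+2w$.

We claim that $\mE\tau\leq6\ell k^2$. Let $J=[h+w,h+2w]$, and define
$$
\phi(x)=\int_J\max(s-x,0)\,ds,\qquad\Phi(V)=\sum_{j=0}^{k-1}\phi\bigl(H(T^jV)\bigr).
$$
The function $\phi$ is nonnegative, nonincreasing and convex, with $\phi''=\one_J$ almost everywhere. Fix $V$ and $j$, and put $x=H(T^jV)$ and $x_i=H(T^j(V^{[i]}))$. Convexity gives $\phi(x_i)\geq\phi(x)+\phi'(x)(x_i-x)$. For $x_1=H(T^{j+1}V)\geq x$, the surplus in this inequality is
$$
\int_x^{x_1}(x_1-s)\one_J(s)\,ds\geq\tfrac12\bigl|J\cap[x,x_1]\bigr|^2.
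$$
By Lemma~\ref{lem:super}, the average of the $x_i$ is at most $x$. Since $\phi'(x)\leq0$, we obtain
$$
\frac1\ell\sum_i\Phi(V^{[i]})-\Phi(V)\geq\frac1{2\ell}\sum_{j=0}^{k-1}\bigl|J\cap[H(T^jV),H(T^{j+1}V)]\bigr|^2.
$$
When $V=W_n$ with $n<\tau$, the $k$ intervals on the right cover $J$. By Cauchy--Schwarz, the right-hand side is then at least $w^2/(2\ell k)$. On the other hand, \eqref{eq:incr} gives $H(W_{n\wedge\tau})\geq h-w-2\delta\geq h-3w/2$. Hence
$$
\frac{w^2}{2\ell k}\,\mE(n\wedge\tau)\leq\mE\,\Phi(W_{n\wedge\tau})\leq k\,\phi(h-3w/2)=3kw^2,
$$
and the claim follows on letting $n\to\infty$.

By \eqref{eq:incr} and the orthogonality of martingale increments,
$$
\mE\bigl(H(W_\tau)-h\bigr)^2\leq\frac{8\delta^2}{\ell}\,\mE\tau\leq48k^2\delta^2=0.48\,w^2.
$$
So $\mP(|H(W_\tau)-h|>w)\leq0.48$. Lemma~\ref{lem:super} and optional stopping give $\mP(\Delta(W_\tau)>2\delta)\leq1/2$. But $\tau$ is almost surely finite, so one of these two events must occur. This is a contradiction.
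\end{proof}

\subsection{Growth of iterated sums}

We now show that $O(k)$ iterations of $T$ spread any source that is hard to guess over about $|B_k|$ values or more. The argument uses the triangle inequality for large Fourier coefficients, in the manner of Hal\'asz \cite{Hal77}. Fix a nontrivial additive character $\chi$ of $\mF_q$.

\begin{lemma}\label{lem:mix}
Let $1\leq u\leq10\log q$. There is an integer $1\leq n\leq CK(u)$ such that every source $V$ with $P_e(V)\geq1/4$ satisfies:
\begin{enumerate}
\item[(a)] $H(T^nV)\geq\min(u,\log q)-4$;
\item[(b)] if $8I(V)+11\leq u$, then $I(T^nV)\leq I(V)/8+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $V=(X,S)$, let $\xi$ be the difference of two copies of $X$ that are conditionally independent given $S$. Define
$$
z_V(\theta)=\mE\chi(\theta\xi)=\mE\bigl|\mE[\chi(\theta X)\mid S]\bigr|^2\in[0,1].
$$
The mean of $z_V$ over $\mF_q$ is $\mP(\xi=0)$, and Jensen's inequality gives $H(V)\geq-\log\mP(\xi=0)$. Thus every source satisfies
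\begin{align}\label{eq:renyi}
I(V)\leq\log\sum_{\theta\in\mF_q}z_V(\theta).
\end{align}
Our hypothesis gives $\mP(\xi=0)\leq1-P_e(V)\leq3/4$. The function
$$
\|\theta\|=(1-z_V(\theta))^{1/2}=\bigl(\tfrac12\mE|1-\chi(\theta\xi)|^2\bigr)^{1/2}
$$
is even and subadditive.

Put $k=K(u)$ and $B=B_k$, and note that $u\leq10k^{r+1}$. Let
$$
\Theta=\{\theta:\ \|b\theta\|^2\leq1/32\text{ for all }b\in B\}.
$$
For $b\in B$, subadditivity and Cauchy--Schwarz give $\|b\theta\|^2\leq4^kk^r\sum_{e\in E_k}\|\lambda^e\theta\|^2$. Choose $j\leq Ck$ with $2^j\geq320\cdot4^kk^{2r+1}$, and set $R=T^{rk+2j}V$. Then
$$
z_R(\theta)=\prod_ez_V(\lambda^e\theta)^{N_e},\qquad\text{where}\quad\sum_eN_et^e=(1+t_1+\cdots+t_r)^{rk+2j}.
$$
This polynomial dominates $(2t_1)^j\sum_{e\in E_k}t^e$ coefficientwise. Hence, whenever $\lambda_1^j\theta\notin\Theta$,
\begin{align}\label{eq:decay}
z_R(\theta)\leq\exp\Bigl(-2^j\sum_{e\in E_k}\|\lambda^e\lambda_1^j\theta\|^2\Bigr)\leq\exp(-10k^{r+1})\leq\min\{2^{-u},|B|^{-1}\}.
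\end{align}
We take $n=rk+2j+2$, so that $T^nV=T^2R$.

(a) The function $\rho(\theta)=\bigl||B|^{-1}\sum_{b\in B}\chi(b\theta)\bigr|^2$ has mean $1/|B|$. For $\theta\in\Theta$,
$$
\mE\rho(\theta\xi)=|B|^{-2}\sum_{b,b'\in B}z_V((b-b')\theta)\geq7/8,
$$
and so $\mE[\rho(\theta\xi)\one_{\xi\neq0}]\geq1/8$. This last expectation is nonnegative for every $\theta$, and its mean over $\theta$ is at most $1/|B|$. Thus $|\Theta|\leq8q/|B|$. With \eqref{eq:decay}, this gives $\sum_\theta z_R(\theta)\leq9q/|B|$. By \eqref{eq:renyi}, $H(T^nV)\geq H(R)\geq\log|B|-4$.

(b) Let $t=8(I(V)+1)\leq u-3$, let $f(x,s)=q\,\mP(X=x|S=s)$, and let $\mathcal A$ be the event $f(X,S)\leq2^t$. We have $\mE\log f(X,S)=I(V)$. The negative part of $\log f(X,S)$ has mean at most $\max_{0<y\leq1}y\log(1/y)<1$. So Markov's inequality gives $\mP(\mathcal A^c)\leq1/8$. Put $g_s(\theta)=\mE[\chi(\theta X)\one_{\mathcal A}\mid S=s]$. Then
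\begin{align}\label{eq:pars}
\sum_\theta|g_s(\theta)|^2\leq2^t,\qquad z_V(\theta)\leq2\,\mE|g_S(\theta)|^2+\tfrac14,
\end{align}
the first by Parseval's identity and the second by splitting over $\mathcal A$ and $\mathcal A^c$.

Suppose that $\Theta$ contains some $\theta\neq0$. Then $z_V\geq31/32$ on $\theta B$, and \eqref{eq:pars} gives $|B|<2^{t+2}<2^u$. By the definition of $K(u)$, this forces $B=\mF_q$. That is impossible, because $z_V$ has mean at most $3/4$. Hence $\Theta=\{0\}$, and \eqref{eq:decay} gives $z_R(\theta)\leq2^{-t}$ for all $\theta\neq0$.

Removing summands and revealing information can only increase $I$. The source $T^2R$ is a weighted sum of at least four independent copies of $R$. Keep only a sum $Y+aX+a'X'$, where $Y$ comes from a copy of $R$, the variables $X,X'$ come from two further copies of $V$, and $a,a'\neq0$. Reveal whether $\mathcal A$ holds for $(X,S)$.

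On $\mathcal A^c$, keep only $a'X'$. This contributes at most $I(V)/8$. On $\mathcal A\cap\{S=s\}$, keep only $Y+aX$. With $\pi_s=\mP(\mathcal A|S=s)$, the bounds \eqref{eq:renyi} and \eqref{eq:pars} show that the value of $I$ on this event is at most
$$
\log\Bigl(1+\pi_s^{-2}\sum_{\theta\neq0}z_R(\theta)|g_s(a\theta)|^2\Bigr)\leq\log(1+\pi_s^{-2})\leq2/\pi_s.
$$
The event has probability $\pi_s\mP(S=s)$, so these terms contribute at most 2 in total.
\end{proof}

\subsection{The sharp inequality}

\begin{thm}\label{thm:gain}
Let $\lambda_1,\ldots,\lambda_r$ be nonzero elements that generate $\mF_q$. With constants depending only on $r$, the following hold.
\begin{enumerate}
\item[(i)] Every source $W$ satisfies
$$
\Delta(W)\geq c\,\frac{m(W)}{K(m(W))}.
$$
\item[(ii)] For every $u$ with $C\leq u\leq\frac12\log q$, there is a set $A\subset\mF_q$ with $cu\leq\log|A|\leq u$ and
\begin{align}\label{eq:folner}
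\log\frac{|A+\lambda_1A+\cdots+\lambda_rA|}{|A|}\leq C\,\frac{u}{K(u)}.
\end{align}
There is also a set satisfying \eqref{eq:folner} with $cu\leq\log(q/|A|)\leq u$.
\end{enumerate}
\end{thm}

For the uniform distribution on $A$, the gain $\Delta$ is at most the left-hand side of \eqref{eq:folner}. Together with $\Delta\leq rm$, this shows that (i) is sharp at every scale, both for low and for high entropy.

\begin{proof}[Proof of (i)]
Write $m=m(W)$, and first let $m\geq6$. Take $n$ from Lemma~\ref{lem:mix} with $u=20m$. By Lemma~\ref{lem:growth}(b), $n\leq CK(m)$. So it suffices to rule out $\Delta(W)\leq m/(100n)$. If that inequality holds, Proposition~\ref{prop:linear} gives a source $V=(X,S)$ with
\begin{align}\label{eq:V}
\Delta(V)\leq m/50,\qquad H(V)\geq H(W)-m/10,\qquad H(T^nV)\leq H(W)+m/5.
\end{align}

We check that $P_e(V)\geq1/4$. Let $F$ indicate that the best guess of $X$ from $S$ is wrong, and let $(X',S',F')$ be an independent copy. Counting only the events on which exactly one guess is wrong, we get
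\begin{align*}
H(TV)&\geq H(X+\lambda_1X'\mid S,S',F,F')\\
&\geq2(1-P_e(V))H(X|S,F)\geq2(1-P_e(V))(H(V)-1).
\end{align*}
If $P_e(V)<1/4$, then $\Delta(V)\geq(H(V)-3)/2\geq m/5$, contrary to \eqref{eq:V}.

Lemma~\ref{lem:mix} therefore applies. If $H(W)=m$, it gives $H(T^nV)\geq2m-4>6m/5$. If $I(W)=m$, then $I(V)\leq1.1m$, and it gives $I(T^nV)\leq1.1m/8+2<4m/5$. Both conclusions contradict \eqref{eq:V}.

For $m<6$, it suffices to prove $\Delta(W)\geq c\min(m,1)$. We use the Ruzsa distance
$$
d(X,Y)=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y),
$$
evaluated on independent copies. It is symmetric, obeys the triangle inequality, and is at least $\frac12|H(X)-H(Y)|$. By \cite[Proposition 1.3]{GMT}, if $d(X,Y)$ is below an absolute constant, then there is a finite subgroup $\Gamma$ whose uniform distribution $U_\Gamma$ is within $12d(X,Y)$ of both $X$ and $Y$.

Write $W=(X,S)$, let $X_s$ have the law of $X$ given $S=s$, and let $S'$ be an independent copy of $S$. Then $\mE\,d(X_S,-\lambda_iX_{S'})\leq\Delta(W)$ for each $i$. It follows that $\mE\,d(X_S,X_{S'})$ and $\mE|H(X_S)-H(W)|$ are both at most $2\Delta(W)$. So there are $s,s'$ for which all these $r+2$ quantities are at most $\delta=(r+4)\Delta(W)$.

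We may assume that $\delta$ is below a small absolute constant. Take $\Gamma$ for the pair $X_s,X_{s'}$. The triangle inequality gives
$$
\log\bigl(|\Gamma+\lambda_i\Gamma|/|\Gamma|\bigr)=d(U_\Gamma,-\lambda_iU_\Gamma)\leq25\delta<1.
$$
Thus $\lambda_i\Gamma=\Gamma$ for all $i$, and so $\Gamma$ is $\{0\}$ or $\mF_q$. Accordingly, $2d(X_s,U_\Gamma)$ equals $H(X_s)$ or $\log q-H(X_s)$. Hence $m\leq25\delta$.
\end{proof}

\begin{proof}[Proof of (ii)]
The two examples are boxes and their duals, as in \cite{KL06,CL24}. Let $k=K(u/2)$. Then $k\asymp K(u)$, and $k$ is large because $u$ is large. By the definition of $K$ and Lemma~\ref{lem:growth}(a),
\begin{align}\label{eq:range}
cu\leq\beta(j)<u/2\qquad\text{for }k/16\leq j<k.
\end{align}
By pigeonholing, some $j$ with $k/8\leq j<j+r\leq k/4$ satisfies $\beta(j+r)-\beta(j)\leq Cu/k$. Since $B_j+\lambda_1B_j+\cdots+\lambda_rB_j\subset B_{j+r}$, we may take $A=B_j$.

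For the second set, define
$$
A_j=\{\theta:\ |1-\chi(\lambda^e\theta)|\leq2^{-j}\text{ for all }e\in E_j\},\qquad\gamma(j)=\log(q/|A_j|).
$$
Then $A_{j+r}+\lambda_1A_{j+r}+\cdots+\lambda_rA_{j+r}\subset A_j$. We claim that, for large $j$,
\begin{align}\label{eq:dual}
\beta(\lceil j/2\rceil)-2\leq\gamma(j)\leq\beta(3j+1)+1.
\end{align}
Given this, \eqref{eq:range} shows that $cu\leq\gamma(j)\leq u$ for $k/8\leq j\leq k/4$, and the same pigeonholing gives a suitable $A=A_{j+r}$.

To prove \eqref{eq:dual}, let $i=\lceil j/2\rceil$. For $\theta\in A_j$ and $b\in B_i$, we have $|1-\chi(b\theta)|\leq i^r2^{i-j}\leq1/2$. So the uniform distribution on $B_i$ has Fourier coefficients of modulus at least $1/2$ on $A_j$, and Parseval's identity gives $|A_j|\leq4q/|B_i|$.

For the other bound, let $Z=\sum_{e\in E_j}Z_e\lambda^e$, where the $Z_e$ are independent binomial variables with parameters $(8^j,1/2)$. Then $Z\in B_{3j+1}$. For $\theta\notin A_j$,
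$$
|\mE\chi(\theta Z)|^2=\prod_{e\in E_j}\bigl(1-\tfrac14|1-\chi(\lambda^e\theta)|^2\bigr)^{8^j}\leq\exp(-2^{j-2}).
$$
Hence $|B_{3j+1}|^{-1}\leq\sum_x\mP(Z=x)^2\leq|A_j|/q+\exp(-2^{j-2})$. Since $\beta(3j+1)\leq(3j+1)^{r+1}$, the last term is at most half the left-hand side when $j$ is large.
\end{proof}

Theorem~\ref{thm:gain} and Lemma~\ref{lem:kappa} give the inequality announced in the introduction.

\begin{corol}\label{cor:one}
Let $\lambda\neq0$ generate $\mF_q$. Then \eqref{eq:intro1} holds for all i.i.d.\ $X,Y$ in $\mF_q$, with an absolute constant $c>0$. In particular, every $A\subset\mF_q$ with $2\leq|A|\leq q/2$ satisfies
$$
\log\frac{|A+\lambda A|}{|A|}\geq c\min\Bigl\{\sqrt{\log|A|},\ \sqrt{\log(q/|A|)},\ \kappa(\lambda)\Bigr\}.
$$
\end{corol}

\begin{remark}
Theorem~\ref{thm:gain} has the same form as the isoperimetric inequality of Coulhon and Saloff-Coste \cite{CS93} for finitely generated groups. Entropy takes the place of volume, the gain takes the place of the boundary, and $K$ is the inverse growth function.
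\end{remark}

\section{Weighted sums and the block length of polar codes}\label{sec:polar}

\subsection{Polar codes and the weights of a kernel}

A channel with input alphabet $\mF_q$ and a finite output alphabet defines a source $W=(X,Y)$, where $X$ is a uniform input and $Y$ is the output. Its symmetric capacity is $I(W)$.

A kernel is an invertible $\ell\times\ell$ matrix $G$ over $\mF_q$. The polar code of length $N=\ell^n$ transmits $uG^{\otimes n}$. Some coordinates of $u$ carry the message, and their proportion is the rate. The others are frozen to uniformly random values known to the receiver. The successive cancellation decoder guesses the message coordinates in order. The $N$ sources that it faces, given the correct earlier symbols, are the $N$ values of $W_n$ in the polar process for $M=(G^{-1})^{\top}$; see \cite{Ari09,MT14}. Its block error probability lies between the maximum and the sum of $P_e$ over the message coordinates.

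Let $N(G,\e)$ be the least length at which, for every channel, some choice of message coordinates gives rate at least $I(W)/\log q-\e$ and block error probability at most $\e$. As in \cite{GV15}, we are interested in the least exponent with $N(G,\e)\leq(1/\e)^{\mu}$ for all $\e\leq1/2$, namely
$$
\mu(G)=\sup_{0<\e\leq1/2}\frac{\log N(G,\e)}{\log(1/\e)}.
$$

Following \cite{MT14}, we put the kernel in a standard form. By permuting columns, scaling rows, and adding multiples of earlier rows to later ones, we can make $M=(m_{ij})$ upper triangular with unit diagonal. These operations change a child only by relabelling its side information, scaling its symbol, and adding a function of the side information to its symbol. Such changes pass to further children, and they preserve $H$ and $P_e$. So we may assume that $M$ has this form.

The \emph{weights} of $G$ are the nonzero entries $\lambda_1,\ldots,\lambda_r$ above the diagonal of $M$, listed with multiplicity. Any choice of standard form will do. For example, $G_\lambda$ has the single weight $-\lambda$. We call $G$ \emph{polarizing} if $r\geq1$ and the weights generate $\mF_q$. This is the criterion of \cite{MT14}. It is necessary: if $r=0$ then no entropy ever changes, and if the weights lie in a proper subfield then noise uniform on that subfield is preserved.

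From now on $G$ is polarizing, and $\Delta$, $K$ and $D$ refer to its weights. Since $r\leq\binom\ell2$, all constants may be taken to depend only on $\ell$.

\begin{lemma}\label{lem:step}
For every source $W$, the following hold.
\begin{enumerate}
\item[(a)] $\Delta(W)/(r\ell)\leq\max_i|H(W^{[i]})-H(W)|\leq\ell\Delta(W)$.
\item[(b)] $P_e(W^{[i]})\leq\ell P_e(W)$ for all $i$, and $P_e(W^{[j][j]})\leq3P_e(W)^2$ for some $j$ depending only on $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d_i=H(W^{[i]})-H(W)$. The variable $U_i=X_i+\sum_{j>i}m_{ij}X_j$ is a subsum of the sum that defines $TW$, so $d_i\leq\Delta(W)$. Since $\sum_id_i=0$, the upper bound follows. By triangularity,
$$
H(U^i|S^\ell)\geq H(U_i|S^\ell)+H(U^{i-1}|X_i,\ldots,X_\ell,S^\ell)=H(U_i|S^\ell)+(i-1)H(W).
$$
Thus, for each weight $m_{ij}$,
$$
d_1+\cdots+d_i\geq H(X_i+m_{ij}X_j\mid S^\ell)-H(W).
$$
For independent variables, $H(X+Y+Z)-H(X+Y)\leq H(X+Z)-H(X)$; see \cite{KV83,Mad08}. Applied conditionally, this shows that the $r$ right-hand sides above add up to at least $\Delta(W)$. The lower bound follows.

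(b) The first claim is the union bound. Let $j$ be the last column that contains a weight, and let $i<j$ be the last row with $m_{ij}\neq0$. Then $U_j=X_j$. The symbols $U_{i+1},\ldots,U_{j-1}$ determine $X_{i+1},\ldots,X_{j-1}$, so $U^{j-1}$ determines $X_i+m_{ij}X_j$. Hence the symbol of $W^{[j]}$ is determined by its side information together with either of two inputs. After two such steps, it is determined by the side information together with any one of four inputs. Guess three of these, each from its own side information, and take the majority of the three results. An error requires at least two of three independent guesses to be wrong.
\end{proof}

\subsection{Speed of the polar martingale}

\begin{thm}\label{thm:length}
For each $\ell\geq2$ there are constants $c,C,\e_0>0$ such that, for every prime power $q$ and every polarizing $\ell\times\ell$ kernel $G$ over $\mF_q$,
\begin{align*}
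\log N(G,\e)&\leq CD^2\log(1/\e)&&\text{for }0<\e\leq1/2,\\
\log N(G,\e)&\geq cD^2&&\text{for }0<\e\leq\e_0.
\end{align*}
In particular, $\mu(G)\asymp D^2$.
\end{thm}

\begin{proof}
Write $L=\log q$ and $h_n=H(W_n)/L$.

\medskip
\noindent\emph{Lower bound.} If $L$ is bounded, then so is $D$, and it suffices to know that $N(G,\e)>1$ for $\e<1/4$. The channel that erases with probability $1/2$ shows this. So let $L$ be large.

Take the first set $A$ of Theorem~\ref{thm:gain}(ii) with $u=L/2$, and consider the channel $Y=X-Z$ with $Z$ uniform on $A$. Then $c_0\leq h_0\leq1/2$ for a constant $c_0>0$. Also $\Delta(W)\leq CL/D$, since $K(L/2)\geq cD$ by Lemma~\ref{lem:growth}(b).

Let $\sigma$ be the first time at which $\Delta(W_n)>10\Delta(W)$. By Lemma~\ref{lem:super}, $\mP(\sigma<\infty)\leq1/10$. By Lemma~\ref{lem:step}(a),
$$
\mE(h_{n\wedge\sigma}-h_0)^2\leq Cn/D^2.
$$
So for $n\leq cD^2$, with $c$ small, we have $\mP(h_n<c_0/2)\leq1/5$. A code of rate at least $1-h_0-\e>1/5$ must then use a coordinate with $h_n\geq c_0/2$. By Fano's inequality, that coordinate has $P_e\geq c_0/2-1/L\geq c_0/4$. This proves the lower bound for any $\e_0<c_0/4$.

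\medskip
\noindent\emph{Upper bound.} We use a rough stage followed by a fine stage, as in \cite{GX15,GV15}, arranged so that no factor depending on $q$ is lost. Since $N(G,\e)$ is monotone in $\e$, we may assume that $\e$ is below a constant depending on $\ell$. Put
$$
t=\lceil32\ell^2\log(L/\e)\rceil,\qquad\delta=\ell^{-2t}/(2L).
$$
Then $(\e/L)^{C_1}\leq\delta\leq\e/3$ for a constant $C_1\geq1$. Let $a=1/(C_1(r+1))\leq1/2$. Since $D\geq L^{1/(r+1)}$, we have $\delta^a\geq\e/D$. Let $\tau$ be the first time at which $\min(h_n,1-h_n)\leq\delta$.

For the rough stage, consider the concave function $\psi(x)=(x(1-x))^a$. Differentiation gives $-\psi''(x)\geq\frac a2(x(1-x))^{a-2}$. Suppose $n<\tau$, and put $y=\min(h_n,1-h_n)$. By Theorem~\ref{thm:gain}(i) and Lemma~\ref{lem:step}(a), with probability at least $1/\ell$ the next step has size at least $cy/K(yL)$. Within distance $y/2$ of $h_n$ we have $-\psi''\geq cy^{a-2}$. Comparing $\psi$ with its tangent at $h_n$ gives
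$$
\psi(h_n)-\mE[\psi(h_{n+1})\mid W_n]\geq c\,y^a/K(yL)^2.
$$
We bound the right-hand side in two ways. First, $K(yL)\leq D$ gives $y^a/K(yL)^2\geq\psi(h_n)/D^2$. Second, Lemma~\ref{lem:growth}(a) gives $K(yL)\leq3\max(1,Dy^{1/(r+1)})$. Since $a\leq2/(r+1)$ and $y>\delta$, it follows that
$$
y^a/K(yL)^2\geq\tfrac19\min(y^a,D^{-2})\geq\e/(9D^2).
$$
So, before time $\tau$, the quantity $\psi(h_n)+\e$ contracts in conditional mean by a factor $1-c/D^2$. Therefore $\e\,\mP(\tau>n)\leq2(1-c/D^2)^n$, and there is an $n_1\leq CD^2\log(1/\e)$, independent of the channel, with $\mP(\tau>n_1)\leq\e/3$. Since $\mE(1-h_{\tau\wedge n_1})=1-h_0$, we conclude that
\begin{align}\label{eq:rough}
\mP(\tau\leq n_1,\ h_\tau\leq\delta)\geq1-h_0-2\e/3.
\end{align}

For the fine stage, work on the event in \eqref{eq:rough}. There $P_e(W_\tau)\leq H(W_\tau)\leq\ell^{-2t}/2$. Put
$$
Q_s=\ell^{2(t-s)}P_e(W_{\tau+2s}),\qquad0\leq s\leq t,
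$$
so that $Q_0\leq1/2$. By Lemma~\ref{lem:step}(b), always $Q_{s+1}\leq Q_s$, and $Q_{s+1}\leq Q_s^2$ when the two steps are $[j][j]$. The number of such pairs of steps is binomial with parameters $(t,\ell^{-2})$. By the Chernoff bound, it is at least $4\log(L/\e)$, except with probability at most $\e^4\leq\e/3$. Outside this exception, $P_e(W_{\tau+2t})\leq2^{-(L/\e)^4}$.

Finally, let $n=n_1+2t$. Since $\log L\leq(r+1)\log D$ and $D\leq CL$, we have
$$
n\leq CD^2\log(1/\e)\leq CL^2/\e.
$$
By Lemma~\ref{lem:step}(b), a fraction at least $1-h_0-\e$ of the coordinates satisfy
$$
P_e(W_n)\leq\ell^n2^{-(L/\e)^4}\leq\e\ell^{-n},
$$
where the last step uses that $\e$ is small. Taking these as message coordinates gives block error probability at most $\e$.
\end{proof}

\begin{remark}
Let $\alpha(G)$ be the infimum of $\Delta(W)/m(W)$ over sources with $m(W)>0$. Theorem~\ref{thm:gain} gives $\alpha(G)\asymp1/D$, so
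$$
\mu(G)\asymp\alpha(G)^{-2}.
$$
This is a worst-case form of the principle proposed in \cite{ALM17}: the spread of a single step determines the order of the exponent.
\end{remark}

\subsection{The best kernels}

\begin{corol}\label{cor:two}
If $\lambda\neq0$ generates $\mF_q$, then, with absolute constants,
$$
\mu(G_\lambda)\asymp\left(\frac{\log q}{\kappa(\lambda)}\right)^2.
$$
Over $\mF_p$, with $p$ an odd prime, Ar{\i}kan's kernel has $\mu(G_1)\asymp(\log p)^2$. The least possible order is $\log p$. It is attained by $\lambda=2^{\lceil\sqrt{\log p}\,\rceil}$, and by all but at most $\sqrt p$ nonzero coefficients. In characteristic 2, every generating $\lambda$ has $\mu(G_\lambda)\asymp(\log q)^2$.
\end{corol}

\begin{proof}
Since $\kappa(-\lambda)=\kappa(\lambda)$, the first claim, and also \eqref{eq:intro2}, follow from Theorem~\ref{thm:length} and Lemma~\ref{lem:kappa}. The rest follows from Examples 1, 3 and 4 of Section~\ref{sec:digits}.
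\end{proof}

\begin{corol}\label{cor:ell}
Fix $\ell\geq2$. Up to constants depending only on $\ell$, the minimum of $\mu(G)$ over all polarizing $\ell\times\ell$ kernels is
$$
(\log p)^{4/(\ell^2-\ell+2)}\quad\text{over }\mF_p\ (p\text{ an odd prime}),\qquad n^{4/(\ell^2-\ell)}\quad\text{over }\mF_{2^n}.
$$
\end{corol}

\begin{proof}
A kernel has at most $\binom\ell2$ weights, and any list of $\binom\ell2$ nonzero elements is the list of weights of some kernel. Apply Theorem~\ref{thm:length} with Examples 4 and 5 of Section~\ref{sec:digits}, which give both the lower bounds on $D$ and explicit weights that attain them.
\end{proof}

\begin{remark}
One can also keep the $2\times2$ structure and cycle through $s$ fixed coefficients $\lambda_1,\ldots,\lambda_s$ from level to level. This amounts to the kernel $G_{-\lambda_1}\otimes\cdots\otimes G_{-\lambda_s}$, whose weights are the nonconstant squarefree monomials in the $\lambda_i$. Its digit set of order $k$ lies between the digit sets of orders $k$ and $C_sk$ for $\lambda_1,\ldots,\lambda_s$. With the coefficients of Example 4, we get $\mu\asymp(\log p)^{2/(s+1)}$, with constants depending on $s$.
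\end{remark}

Two questions remain open. First, Theorem~\ref{thm:length} bounds the asymptotic scaling exponent $\limsup_{\e\to0}\log N(G,\e)/\log(1/\e)$ by $CD^2$, but our matching lower bound comes from a fixed $\e$. We do not know whether $\log N(G,\e)\geq cD^2\log(1/\e)$ holds for all small $\e$. Second, the channel in the lower bound depends on the kernel. A coefficient tuned to one channel, as in \cite{ALM17}, may do better on that channel, and it would be interesting to know by how much.

\end{document}
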